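# PIER: A Semi-Bandit Method With Near-Optimal Squared Path-Length Regret for Sparse Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the regret of adversarial combinatorial semi-bandits depends on the squared path length $Q$ of the losses. With $d$ coordinates, actions of size $m$ and $T$ rounds, the worst-case regret is of order $\sqrt{mdT}$. For $m=1$ it was recently shown that $T$ can be replaced by $Q$. We prove that this fails for larger actions: when $d\ge 2m^3$, there is an action set on which every learner suffers regret $\tilde\Omega(m\sqrt{dQ})$ against an oblivious adversary. We also introduce a method called PIER, whose regret on every action set is $\tilde O(m\sqrt{dQ})$ plus a term polynomial in $d$ and $\log T$.

## 1 Introduction

A bandit learner sees only part of each loss vector, so it cannot observe how the losses move between rounds. Surprisingly, a recent result [1] shows that multi-armed bandit regret can nevertheless be bounded by the sum of the *squared* movements. This answered a question of Wei and Luo [2]. Their framework covers combinatorial semi-bandits, and there the question has remained open.

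In that problem the learner is given a set $\mathcal A\subseteq\{0,1\}^d$ of actions, each with at most $m$ ones. Losses $\ell_1,\dots,\ell_T\in[-1,1]^d$ are fixed in advance. In round $t$ the learner plays $a_t\in\mathcal A$ and observes $\ell_{t,i}$ for each $i$ with $a_{t,i}=1$. We want to bound the regret
$$R_T=\mathbb E\sum_{t=1}^T\langle a_t,\ell_t\rangle-\min_{a\in\mathcal A}\sum_{t=1}^T\langle a,\ell_t\rangle$$
when the learner knows a number $Q$ such that
$$\sum_{t=2}^T\|\ell_t-\ell_{t-1}\|_\infty^2\le Q. \tag{1}$$

The natural guess for the optimal rate is $\sqrt{mdQ}$. It is right for $m=1$ [1] and for $Q$ of order $T$ [3]. It would also be attained if $\ell_{t-1}$ were available as a prediction of $\ell_t$ [2]. We show that for sparse actions the optimal rate is instead $m\sqrt{dQ}$.

Section 2 describes PIER (pin, estimate, replay) and states both bounds. Section 3 relates them to earlier work, and Section 4 covers implementation. We prove the upper bound in Section 5 and the lower bound in Section 6. Tildes hide factors polylogarithmic in $dT$.

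## 2 PIER Algorithm

We may assume that every action has exactly $m$ ones, $|\mathcal A|\ge2$, $T$ is even and $Q\le4T$ (see Section 4). Let $P$ be the convex hull of $\mathcal A$, let $V$ be the span of the differences of actions, and let $n=\dim V$. Gradients, Hessians and inverses are taken within $V$.

Fix a $d$-self-concordant barrier $\Phi$ for $P$ with minimum value $0$. One exists by [4]. Write $H_x=\nabla^2\Phi(x)$. The parameters are
$$S=\lceil\log_2m\rceil+2,\qquad \rho=2d\ln(dT),\qquad \lambda=64m(160dmS\rho)^2,$$
$$w=\lambda+m\sqrt{dQ},\qquad w_s=2^{-s}w,\qquad W=\rho w,\qquad \gamma=\lambda/W\le 1/2 .$$

**Pins.** Given a distribution $p$ on $\mathcal A$, draw $a\sim p$. Then draw coordinates $i_1,i_2,\dots$ independently and uniformly from the support of $a$. We call these coordinates pins. Let $Z_0$ be empty, let $Z_s=(i_1,\dots,i_{2^{s-1}})$ for $1\le s<S$, and let $Z_S=(Z_{S-1},a)$. With $\mathrm{Ent}$ denoting Shannon entropy, define
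$$\mu(p)=\mathbb E_p[a],\qquad \Psi(p)=\sum_{s=1}^S w_s\,\mathrm{Ent}_p(Z_s).$$

**State.** The state is a cumulative loss estimate $\theta\in V$, initially $0$. Put $\operatorname{gap}(y)=\langle\theta,y\rangle-\min_{a\in\mathcal A}\langle\theta,a\rangle$ and $\mathcal A_\theta=\{a\in\mathcal A:\operatorname{gap}(a)\le W\}$. The state determines
$$p=\operatorname*{argmin}_{q\text{ on }\mathcal A_\theta}\ \{\langle\theta,\mu(q)\rangle-\Psi(q)\},\qquad x=\operatorname*{argmin}_{y}\ \{\langle\theta,y\rangle+W\Phi(y)\}.$$
It also determines the martingale $\mu_s=\mathbb E_p[a\mid Z_s]$ and the operators
$$C_s=\mathbb E_p\big[(\mu_s-\mu_{s-1})(\mu_s-\mu_{s-1})^\top\big],\qquad M=\sum_{s=1}^S\frac{C_s}{w_s}+\frac{\gamma}{W}H_x^{-1}.$$

**Schedule.** Block $k$ consists of rounds $2k-1$ and $2k$, for $k\le K=T/2$. Toss fair coins $\xi_1,\dots,\xi_{K+1}$. Block $k$ is a *probe* if $(\xi_k,\xi_{k+1})=(1,0)$. The next block, which cannot be a probe, is then its *replay*. All other blocks are *idle*.

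> **PIER Algorithm.** At a probe block, starting from state $\theta$:
>
> 1. Draw a level $s$, with probabilities $\pi_0=\gamma$ and $\pi_1=\dots=\pi_S=(1-\gamma)/S$.
>    - If $s\ge1$, draw $a\sim p$ with its pins. Draw $b$ independently from the conditional law of the action given $Z_{s-1}$. Set $v=(\mu_s-\mu_{s-1})/(\pi_sw_s)$.
>    - If $s=0$, draw $e$ uniformly from an orthonormal basis of $V$ and set $h=H_x^{-1/2}e$. Draw actions $a,b$ with means $x+h$ and $x-h$. Set $v=nh/(2W)$.
> 2. Play $a$ and $b$ in uniformly random order, in rounds $t_a$ and $t_b$.
> 3. Let $c\in\mathbb R^d$ be $m$ times the empirical distribution of the pins in $Z_{s-1}$, with $c=0$ if $s\le1$. Compute
> $$Y=\langle a-c,\ell_{t_a}\rangle-\langle b-c,\ell_{t_b}\rangle,\qquad g=YM^{-1}v,$$
> $$\kappa=\langle v,M^{-1}v\rangle,\qquad \beta=8\kappa Y.$$
> 4. In the replay block, play $a$ twice with probability $\frac12-\beta$, and otherwise play $b$ twice. Then replace $\theta$ by $\theta+g$.
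>
> In an idle block, perform steps 1 and 2 only.

The shared pins lie in both $a$ and $b$, so $Y$ is observable. Lemma 2 shows that $|\beta|\le1/2$.

For every action set and every loss sequence satisfying (1), Corollary 1 gives
$$R_T=O\Big(m\sqrt{dQ}\,\log(2m)\log(dT)+m^3d^5\log^5(dT)\Big).$$

Conversely, let $2\le m\le d/8$, $T\ge d$ and $0<Q\le T/m^2$. Corollary 2 gives an action set on which every learner, for some sequence satisfying (1), has
$$R_T=\Omega\left(\frac{\sqrt{mdQ}\ \min\{\sqrt m,\,(d/m)^{1/4}\}}{\log d\,\sqrt{\log T}}\right).$$

So for $m\ge2$, $d\ge2m^3$ and $m^4d^9\le Q\le T/m^2$, the minimax regret on the worst action set is $\tilde\Theta(m\sqrt{dQ})$. When $d$ is much smaller than $m^3$, a gap between the two bounds remains.

## 3 Related Work

Table 1 summarises the leading terms. There $V_p=\sum_t\|\ell_t-\ell_{t-1}\|_p$ is the first-order path length, which can be of order $\sqrt T$ when $Q=1$.

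| Result | Action sets | Type | Leading term |
|---|---|---|---|
| Wei and Luo [2], Ito [5] | all | upper | $\sqrt{dV_1}$ |
| Bubeck et al. [6] | $m=1$ | upper | $\sqrt{dV_\infty}$ |
| Zhang [1] | $m=1$ | upper | $\sqrt{dQ}$ |
| [1], with one arm per action | all | upper | $m\sqrt{\lvert\mathcal A\rvert Q}$ |
| **PIER** | all | upper | $m\sqrt{dQ}$ |
| [3], run for about $Q$ rounds | worst case | lower | $\sqrt{mdQ}$ |
| **Theorem 2**, for $d\ge2m^3$ | worst case | lower | $m\sqrt{dQ}$ |

*Table 1: Path-length bounds, omitting logarithms and additive terms. The number of actions can be exponential in $m$.*

### Stored losses as predictions

With full information, squared path-length bounds follow from predicting $\ell_t$ by $\ell_{t-1}$ [7, 8]. For semi-bandits, Wei and Luo [2] show that predictions $\hat\ell_t$ give a leading term
$$\tilde O\Big(\sqrt{d\textstyle\sum_t\sum_{i\in a^*}(\ell_{t,i}-\hat\ell_{t,i})^2}\Big),$$
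where $a^*$ is the best action. Predicting each coordinate by its last observed value yields first-order bounds.

They ask whether the bound with $\hat\ell_t=\ell_{t-1}$ is attainable, in a section written for $m=1$ whose results they note extend to semi-bandits. Theorem 2 shows that it is unattainable for general $m$, even with an additive $\mathrm{poly}(d,\log T)$ term. To see this, take $d=2m^3$, let $T$ be a large power of $m$, and set $Q=T/m^2$.

For one-point linear bandits, Yu, Yan and Zhao [9] obtain a squared path-length bound on hyper-rectangles.

### Biasing play towards recent actions

Bubeck et al. [6] introduced the idea of cancelling estimation variance by favouring a recently played arm that did well. Zhang [1] showed that their algorithm achieves a second-order bound. Our replay step applies this idea to pairs of actions.

Replay alone cannot give our rate. A learner that sees only $\langle a_t,\ell_t\rangle$ can be forced to suffer $\tilde\Omega(m^{3/2}\sqrt{dQ})$, by running the construction of Cohen, Hazan and Koren [10] for about $Q$ rounds. We borrow from [10] the use of Gaussian noise common to many coordinates.

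### Pins and barriers

The remaining factor $\sqrt m$ is saved by the control variate $c$. Sharing $r$ pins reduces the drift in $Y$ by a factor $\sqrt r$, while $r$ pins carry at most $r\ln d$ entropy. The weights $w_s$ balance these two effects at every scale. Conditioning on random coordinates to reduce correlation is known as pinning [11], and scale-dependent learning rates appear in algorithmic chaining [12].

Level $0$ uses the ellipsoid sampling of [13]. Replacing forced exploration by a small barrier term follows [14], and estimation through an inverse covariance follows [15].

## 4 Implementation

- Actions with fewer than $m$ ones are padded using $m$ extra coordinates of zero loss. This at most doubles $d$.
- For odd $T$, append a copy of $\ell_T$. This changes the regret by at most $2m$. Inequality (1) always holds with $Q=4T$.
- By Carathéodory's theorem, each point of $P$ is the mean of a distribution on at most $d+1$ actions.
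- PIER is not a polynomial-time method, since $p$ and $\Psi$ involve exponentially many terms in $m$. We have not optimised the additive term in its regret.

## 5 Theory

Unless stated otherwise, expectations in this section are over the draws of one probe at block $k$, given its starting state $\theta$. Set $\ell_t=\ell_T$ for $t>T$, and define
$$L_k=\tfrac12(\ell_{2k-1}+\ell_{2k}),\qquad \sigma_k=\max_{t\in\{2k-1,2k\}}\|\ell_t-L_{k+1}\|_\infty,$$
$$z=(1-\gamma)\mu(p)+\gamma x,\qquad D=\langle a-b,L_{k+1}\rangle .$$
Each $\sigma_k$ is at most the sum of three consecutive increments $\|\ell_t-\ell_{t-1}\|_\infty$, and each increment occurs for at most two values of $k$. Hence
$$\textstyle\sum_k\sigma_k^2\le6Q. \tag{2}$$

Since $|\mathcal A|\le d^m$ and $m\le 2^{S-2}$, we have $\mathrm{Ent}(Z_s)\le2^{s-1}\ln d$ for all $s\le S$. So $0\le\Psi\le B:=\frac12wS\ln d$.

We use the norms $\|h\|_x^2=\langle h,H_xh\rangle$ and $\|g\|_{x,*}^2=\langle g,H_x^{-1}g\rangle$. Our potential is $U=(1-\gamma)F+\gamma G$, where
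$$F(\theta)=\min_{q\text{ on }\mathcal A}\{\langle\theta,\mu(q)\rangle-\Psi(q)\},\qquad G(\theta)=\min_y\{\langle\theta,y\rangle+W\Phi(y)\}.$$
The following four lemmas are proved in Appendix A.

**Lemma 1.** *We have $\mathbb E[(a+b)/2]=z$, and $\mathbb E\langle g,y\rangle=\langle L_k,y\rangle$ for all $y\in V$.*

**Lemma 2.** *Every $y\in P$ satisfies $\|y-x\|_x\le4d+\operatorname{gap}(y)/W$. Moreover, for every outcome of the draws,*
$$\|\mu_s-\mu_{s-1}\|_x\le10d,\qquad\kappa\le\frac1{64m},\qquad|\beta|\le\frac12,\qquad\|g\|_{x,*}\le\frac{w}{80dm}.$$

**Lemma 3.** *For every outcome, $U(\theta+g)\ge U(\theta)+\langle g,z\rangle-\kappa Y^2-w/T$.*

**Lemma 4.** *We have $\mathbb E[\kappa(Y-D)^2]\le100\,Sdm^2\sigma_k^2\,(\ln w)/w$.*

**Theorem 1.** *Let $a^*$ be a best action and let $x_0$ minimise $\Phi$. Put $a'=(1-1/T)a^*+x_0/T$ and $u=(1-\gamma)a^*+\gamma a'$. The Lyapunov function*
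$$\Lambda(\theta)=\langle\theta,u\rangle-U(\theta)+\lambda d\ln T$$
*is non-negative and satisfies $\Lambda(0)\le B+\lambda d\ln T$. At each probe,*
$$\langle z-u,L_k\rangle-\tfrac14\mathbb E[\beta D]\le\Lambda(\theta)-\mathbb E\Lambda(\theta+g)+\frac{100Sdm^2\sigma_k^2\ln w}{w}+\frac wT .$$

*Proof.* A point mass gives $F(\theta)\le\langle\theta,a^*\rangle$. Property (B4) in Appendix A gives $G(\theta)\le\langle\theta,a'\rangle+Wd\ln T$. As $\gamma W=\lambda$, we get $\Lambda\ge0$. The bound on $\Lambda(0)$ follows from $F(0)\ge-B$ and $G(0)=0$.

By Lemma 3,
$$\Lambda(\theta+g)-\Lambda(\theta)\le-\langle g,z-u\rangle+\kappa Y^2+w/T.$$
The replay pays for most of the quadratic term, because
$$\kappa Y^2=2\kappa YD+\kappa(Y-D)^2-\kappa D^2\le\tfrac14\beta D+\kappa(Y-D)^2 .$$
Take expectations, then apply Lemma 1 with $y=z-u\in V$, and Lemma 4. ∎

**Corollary 1.** *Under (1), PIER satisfies*
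$$R_T\le4wS\ln d+8\lambda d\ln T+\frac{1200\,Sdm^2Q\ln w}{w}+w+4m .$$

*Proof.* Here expectations are over the whole run. Let $\chi_k$ indicate that block $k$ is a probe, and let $z^k$ be the value of $z$ at the start of block $k$.

Condition on the coins. By Lemma 1, a probe or idle block $k$ has expected loss $2\mathbb E\langle z^k,L_k\rangle$. The state does not change between a probe $k$ and its replay, so the replay has expected loss $2\mathbb E\langle z^{k+1},L_{k+1}\rangle-2\mathbb E[\beta_kD_k]$.

Replacing $a^*$ by $u$ costs at most $2m$. Including a replay term for $k=K$ costs at most another $2m$. Thus
$$R_T\le2\sum_{k=1}^K\mathbb E\langle z^k-u,L_k\rangle-2\sum_{k=1}^K\mathbb E[\chi_k\beta_kD_k]+4m .$$

The state at the start of block $k$ contains only the estimates from probes up to block $k-2$. It is therefore independent of $(\xi_k,\xi_{k+1})$, and hence of $\chi_k$. Since $\mathbb E\chi_k=1/4$,
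$$R_T\le8\sum_{k=1}^K\mathbb E\Big[\chi_k\big(\langle z^k-u,L_k\rangle-\tfrac14\beta_kD_k\big)\Big]+4m .$$

Now apply Theorem 1. Each probe starts from the sum of all earlier estimates, so the Lyapunov terms telescope and contribute at most $8\Lambda(0)$. The other terms are bounded using $\mathbb E\chi_k=1/4$ and (2). ∎

Since $w=\lambda+m\sqrt{dQ}$ and $\ln w=O(\log(dT))$, this is the rate stated in Section 2.

## 6 Lower Bound

We add to the losses a large but slowly moving mask that sums to zero on every action. The learner cannot profit from the mask, and it revisits too few coordinates to track it. Individual coordinates then reveal little more than the total loss. The notation of this section is independent of Section 5.

**Theorem 2.** *There is a universal $c_1>0$ with the following property. Let $m\ge2$, $d\ge2m^3$, $T\ge d$ and $0<Q\le T/m^2$. Then there are an action set and a distribution over sequences in $[-1,1]^d$, all satisfying $\|\ell_t-\ell_{t-1}\|_\infty^2\le Q/T$ for every $t\ge2$, on which every learner has expected regret at least*
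$$\frac{c_1\,m\sqrt{dQ}}{\ln d\,\sqrt{\ln T}}.$$

Put $r=m-1$, $N=\lfloor d/2\rfloor\ge r^3$ and $C=\lceil\log_2N\rceil+11$. We need two combinatorial lemmas, which are proved in Appendix B.

**Lemma 5.** *There are sets $\Gamma_1,\dots,\Gamma_N\subseteq[N]$ of size $r$ such that $|\bigcup_{i\in I}\Gamma_i|\ge(r-C)|I|$ whenever $|I|\le2r$.*

Fix such sets. For $u\in\mathbb R^N$, with $\delta_{bi}$ the Kronecker delta, define
$$\operatorname{err}_b^i(u)=\Big(\sum_{j\in\Gamma_b}(u_j-\delta_{bi})\Big)^2+\sum_{j\in\Gamma_b}(u_j-\delta_{bi})^2 .$$

**Lemma 6.** *For any non-negative integers $n_1,\dots,n_N$ with sum $n\le2r$, there are $u^1,\dots,u^N\in\mathbb R^N$ such that*
$$\sum_{i=1}^N\Big[\frac{\|u^i\|_2^2}{r}+\sum_{b=1}^Nn_b\operatorname{err}^i_b(u^i)\Big]\le230\,C^2n .$$

*Proof of Theorem 2.*

**Construction.** We use $N$ private and $N$ shared coordinates. Any leftover coordinate has zero loss. Action $a^i$ consists of private coordinate $i$ and the shared coordinates $\Gamma_i$. Let $e_i$ be the unit vector of private coordinate $i$, and let $\mathbf 1_{\rm sh}$ be the indicator of the shared coordinates.

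For $\varphi\in\mathbb R^N$, let $R\varphi$ have shared entries $\varphi_j$ and private entries $-\sum_{j\in\Gamma_i}\varphi_j$. Then $\langle a^i,R\varphi\rangle=0$ for every $i$.

For $q=0,\dots,\lceil T/r\rceil$, let $h_q(t)=\max\{0,1-|t-qr|/r\}$, so that $\sum_qh_q(t)=1$. Window $q$ is the set of rounds with $h_q(t)>0$. Each window has fewer than $2r$ rounds, and each round lies in at most two windows.

Take independent standard Gaussians $\omega_t\in\mathbb R^{2N}$, $\eta_t\in\mathbb R$ and $\varphi_q\in\mathbb R^N$. Under hypothesis $i\in[N]$, the losses are
$$\ell_t=\sigma\Big[\omega_t+\eta_t\mathbf 1_{\rm sh}+\sqrt r\sum_qh_q(t)R\varphi_q\Big]-\varepsilon e_i, \tag{3}$$
where
$$\sigma=\frac1{40}\sqrt{\frac{Q}{T\ln(NT)}},\qquad\varepsilon=\frac{r\sigma}{100C}\sqrt{\frac NT}.$$
Under hypothesis $0$, the term $\varepsilon e_i$ is absent.

It suffices to treat deterministic learners. We extend a learner to unbounded losses by clipping its observations. Let $\mathbb P_i$ be the law of the unclipped observations under hypothesis $i$, and let $T_i$ be the number of plays of $a^i$.

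**Information for a fixed action sequence.** Fix indices $i_1,\dots,i_T$. Apply Lemma 6 to the play counts in each window $q$, obtaining vectors $u^{q,i}$. On the coordinates of $a^b$, for any $u$,
$$re_i=R(-u)+\delta_{bi}\mathbf 1_{\rm sh}+\operatorname{res}_b^i(u).$$
Here the residual has shared entries $u_j-\delta_{bi}$ and private entry $-\sum_{j\in\Gamma_b}(u_j-\delta_{bi})$. We extend it by zero outside $a^b$, so its squared norm is $\operatorname{err}_b^i(u)$.

Consider shifting the Gaussians in (3) by
$$\bar\varphi_q=-u^{q,i}/\sqrt r,\qquad\bar\eta_t=\delta_{i_ti},\qquad\bar\omega_t=\sum_qh_q(t)\operatorname{res}^i_{i_t}(u^{q,i}).$$
In every round, this shifts the bracket in (3) by exactly $re_i$ on the observed coordinates. By convexity and Lemma 6, the squared norms of these shifts, summed over $i$, total at most
$$T+230C^2\cdot2T\le500C^2T.$$

Scaled by $-\varepsilon/(r\sigma)$, the $i$th shift turns the observations under hypothesis $0$ into those under hypothesis $i$. Let $\mathcal K_i(i_1,\dots,i_T)$ be the KL divergence between these two observation laws. Shifting a standard Gaussian by $y$ has divergence $\|y\|_2^2/2$, so data processing gives
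$$\frac1N\sum_i\mathcal K_i(i_1,\dots,i_T)\le\frac{250C^2T\varepsilon^2}{Nr^2\sigma^2}=\frac1{40}. \tag{4}$$

**Adaptive learners.** Given the history, the next observation has the same conditional law as it would if the realised actions had been fixed in advance. Under hypotheses $0$ and $i$ this law is Gaussian with the same non-singular covariance. That covariance and the difference of the two conditional means depend only on the actions.

The chain rule therefore gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\mathbb E_0\mathcal K_i(i_1,\dots,i_T)$. By (4) and the inequalities of Pinsker and Jensen,
$$\frac1N\sum_i\frac{\mathbb E_iT_i}{T}\le\frac1N+\sqrt{\frac1{80}}\le\frac58 .$$

Now draw $i$ uniformly. Both the mask and $\eta_t$ cancel in the regret against $a^i$, which equals
$$X=\varepsilon(T-T_i)+\sigma\sum_t\langle a^{i_t}-a^i,\omega_t\rangle .$$
The sum is a martingale with second moment at most $2mT$. Hence $\mathbb EX\ge\frac38\varepsilon T$.

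**Bounded losses.** Each coordinate of the noise in (3) has variance at most $3r^2\sigma^2$. In one round, $\sum_qh_q(t)\varphi_q$ changes by $(\varphi_{q+1}-\varphi_q)/r$ for some $q$. So each coordinate of $\ell_t-\ell_{t-1}$ has variance at most $6\sigma^2$.

Let $\mathcal E$ be the event that all noise coordinates are at most $1/2$, and all coordinate increments at most $\sqrt{Q/T}$, in absolute value. Gaussian tail bounds and $Q\le T/r^2$ give
$$\Pr(\mathcal E^c)\le8NT\,(NT)^{-1600/24}\le10^{-10}.$$
Since $N\le T$, we also have $\varepsilon\le1/2$. So on $\mathcal E$ the sequence meets the requirements of the theorem.

From $C\le10\sqrt N$ we get $\sigma\sqrt{2mT}\le2r\sigma\sqrt T\le2000\,\varepsilon T$. By Cauchy–Schwarz,
$$\mathbb E[X1_{\mathcal E^c}]\le10^{-10}\varepsilon T+10^{-5}\sigma\sqrt{2mT}\le\varepsilon T/8 .$$
Conditioning on $\mathcal E$ gives a distribution that does not depend on the learner, with
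$$\mathbb E[X\mid\mathcal E]\ge\frac{\varepsilon T}{4}=\frac{r\sqrt{NQ}}{16000\,C\sqrt{\ln(NT)}}.$$
The regret is at least $X$, which proves the theorem. ∎

**Corollary 2.** *Let $2\le m\le d/8$, $T\ge d$ and $0<Q\le T/m^2$. There is an action set on which every learner, for some sequence satisfying (1), has regret*
$$\Omega\Big(\sqrt{mdQ}\,\min\{\sqrt m,(d/m)^{1/4}\}\big/\big(\log d\sqrt{\log T}\big)\Big).$$

*Proof.* Let $m'=\min\{m,\lfloor\sqrt{d/(2m)}\rfloor\}\ge2$, $J=\lfloor m/m'\rfloor$ and $d'=\lfloor d/J\rfloor\ge2m'^3$. Take the product of $J$ independent copies of the instance in Theorem 2, with parameters $(m',d')$.

Every coordinate moves by at most $\sqrt{Q/T}$ per round, so (1) holds. The regret is the sum of the regrets on the copies. For any one copy, the other copies can be treated as part of the learner's internal randomness. So Theorem 2 applies to each, and $Jm'\sqrt{d'Q}=\Omega(\sqrt{mm'dQ})$ gives the claim. ∎

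## Appendix A: Lemmas for the Upper Bound

We use the following standard properties of a $d$-self-concordant barrier [16, Thms. 4.1.5, 4.1.7 and 4.2.4]. They hold at every $x$ in the relative interior of $P$.

- **(B1)** If $h\in V$ and $\|h\|_x\le1$, then $x+h\in P$. In particular, level $0$ of the algorithm is well defined.
- **(B2)** For $y$ in the relative interior and $\tau=\|y-x\|_x$,
$$\Phi(y)\ge\Phi(x)+\langle\nabla\Phi(x),y-x\rangle+\tau-\ln(1+\tau),$$
$$\langle\nabla\Phi(y)-\nabla\Phi(x),y-x\rangle\ge\tau^2/(1+\tau).$$
- **(B3)** For $y\in P$, $\langle\nabla\Phi(x),y-x\rangle\le d$.
- **(B4)** For $y\in P$ and $0<\delta\le1$, $\Phi((1-\delta)y+\delta x)\le\Phi(x)+d\ln(1/\delta)$. This follows by integrating (B3) along the segment.

**Proof of Lemma 1.** At a level $s\ge1$, both $a$ and $b$ have law $p$. At level $0$, their average has mean $x$. This gives the first claim.

Averaging $Y$ over the order of play gives $\langle a-c,L_k\rangle-\langle b-c,L_k\rangle=\langle a-b,L_k\rangle$. So it suffices to show that $\mathbb E[v(a-b)^\top]=M$, where $M$ is extended by zero on $V^\perp$.

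At a level $s\ge1$, conditionally on $Z_{s-1}$, the increment $\mu_s-\mu_{s-1}$ has mean zero and is independent of $b$. Conditioning on $Z_s$ then gives
$$\mathbb E[(\mu_s-\mu_{s-1})(a-b)^\top]=\mathbb E[(\mu_s-\mu_{s-1})\mu_s^\top]=C_s .$$
This level therefore contributes $C_s/w_s$. Level $0$ contributes $\gamma\frac{n}{2W}\mathbb E[2hh^\top]=\frac\gamma WH_x^{-1}$. ∎

**Proof of Lemma 2.** Optimality of $x$ gives $\nabla\Phi(x)=-\theta/W$. Let $y'=(x+y)/2$, so that $y'-x=y-y'$. Using (B2), the inequality $\tau^2/(1+\tau)\ge\tau-1$, and (B3) at $y'$,
$$\tfrac12\|y-x\|_x-1\le\langle\nabla\Phi(y'),y-y'\rangle+\frac{\langle\theta,y-x\rangle}{2W}\le d+\frac{\operatorname{gap}(y)}{2W}.$$
This proves the first claim. Each $\mu_s$ is a convex combination of actions in $\mathcal A_\theta$. Hence $\|\mu_s-x\|_x\le5d$ and $\|\mu_s-\mu_{s-1}\|_x\le10d$.

Let $E=160dmS\rho$, so that $\lambda=64mE^2$. For $s\ge1$ we have $\pi_s\ge1/(2S)$ and $w_s\ge w/(8m)$, which give $W\|v\|_x\le E$. At level $0$, $W\|v\|_x=n/2\le E$. Since $M\succeq(\lambda/W^2)H_x^{-1}$,
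$$\kappa\le W^2\|v\|_x^2/\lambda\le1/(64m).$$
As $|Y|\le4m$, it follows that $|\beta|\le1/2$. Finally,
$$\|g\|_{x,*}^2\le\frac{W^2}{\lambda}\langle g,Mg\rangle=\frac{W^2\kappa Y^2}{\lambda}\le\frac{W^2}{256E^2}\le\Big(\frac{w}{80dm}\Big)^2 .\qquad∎$$

**Proof of Lemma 3.** Fix the realised $g$. Let $F_\circ$ be defined like $F$, with the minimum restricted to distributions on the fixed set $\mathcal A_\theta$.

*Actions in $\mathcal A_\theta$.* The entropy of $Z_S$ equals the entropy of $a$ plus a constant. It therefore has infinite inward slope at the boundary of the simplex. The other entropy terms are concave, so $p$ has full support on $\mathcal A_\theta$.

Let $q_s$ and $p_s$ be the laws of $Z_s$ under $q$ and $p$. These laws are linear in the distribution of the action. First-order optimality thus gives, for every $q$ on $\mathcal A_\theta$,
$$\langle\theta,\mu(q)\rangle-\Psi(q)=F_\circ(\theta)+\sum_sw_s\mathrm{KL}(q_s\|p_s).$$

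Let $f_s=\langle g,\mu_s-\mu_{s-1}\rangle$, viewed as a function of a fresh copy of $Z_s$. Since $\mu_S=a$ and $\mu_0=\mu(p)$,
$$\langle g,\mu(q)-\mu(p)\rangle=\sum_s\mathbb E_qf_s.$$
We have $\mathbb E_pf_s=0$, and Lemma 2 gives $|f_s|\le w/(8m)\le w_s$. The Gibbs variational inequality, with $e^{-y}\le1-y+y^2$ for $|y|\le1$, yields
$$\mathbb E_qf_s+w_s\mathrm{KL}(q_s\|p_s)\ge-w_s\ln\mathbb E_pe^{-f_s/w_s}\ge-\langle g,C_sg\rangle/w_s .$$
Summing over $s$ and using $F_\circ(\theta)\ge F(\theta)$,
$$F_\circ(\theta+g)\ge F(\theta)+\langle g,\mu(p)\rangle-\sum_s\langle g,C_sg\rangle/w_s . \tag{5}$$

*Other actions.* Let $a^\circ$ be an action with gap zero, and let $a\notin\mathcal A_\theta$. Lemma 2 gives $\|a-a^\circ\|_x\le9d\operatorname{gap}(a)/W$, and hence $|\langle g,a-a^\circ\rangle|\le\operatorname{gap}(a)/2$. Therefore
$$\langle\theta+g,a\rangle\ge\langle\theta+g,a^\circ\rangle+W/2\ge F_\circ(\theta+g)+W/2 .$$

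Write any $q$ as $(1-\epsilon)q'+\epsilon q''$, with $q'$ on $\mathcal A_\theta$ and $q''$ on its complement. With $h_2$ the binary entropy, $\Psi(q)\le(1-\epsilon)\Psi(q')+\epsilon B+wh_2(\epsilon)$. It follows that
$$F(\theta+g)-F_\circ(\theta+g)\ge\min_{\epsilon\in[0,1]}\{\epsilon(W/2-B)-wh_2(\epsilon)\}=-w\ln\big(1+e^{-(W/2-B)/w}\big).$$
Since $S\le2d$, we have $(W/2-B)/w=(\rho-S\ln d)/2\ge\ln T$. Hence
$$F(\theta+g)\ge F_\circ(\theta+g)-w/T. \tag{6}$$

*The barrier.* Put $\alpha=\|g\|_{x,*}/W\le1/2$. By (B2),
$$G(\theta+g)-G(\theta)-\langle g,x\rangle\ge W\min_{\tau\ge0}\{\tau-\ln(1+\tau)-\alpha\tau\}=W(\alpha+\ln(1-\alpha))\ge-W\alpha^2 .$$
Combine this with (5) and (6), using the weights $\gamma$ and $1-\gamma$. The quadratic terms total at most $\langle g,Mg\rangle=\kappa Y^2$. ∎

**Proof of Lemma 4.** Write $\sigma=\sigma_k$ and
$$\zeta=Y-D=\langle a-c,\ell_{t_a}-L_{k+1}\rangle-\langle b-c,\ell_{t_b}-L_{k+1}\rangle .$$
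If $\sigma=0$ then $\zeta=0$, so assume $\sigma>0$.

At level $0$ we have $|\zeta|\le2m\sigma$ and $\kappa\le n^2/(4\gamma W)$. This level contributes at most $d^2m^2\sigma^2/W\le dm^2\sigma^2/w$.

Now condition on a level $s\ge2$ and on the order of play. The pairs $(a,Z_{s-1})$ and $(b,Z_{s-1})$ have the same law. In each pair, given the action, the $2^{s-2}$ pins are independent and uniform on its support. Applying Hoeffding's inequality to both terms of $\zeta$ gives
$$\Pr(\zeta^2>y\mid s)\le4e^{-y/\alpha_s},\qquad\alpha_s=32\cdot2^{-s}m^2\sigma^2 .$$
This also holds for $s=1$, where $\zeta^2\le\alpha_1/4$. Integrating the tail gives $\mathbb E[(\zeta^2-\alpha_s\ln w)_+\mid s]\le4\alpha_s/w$.

Let $d_s=\operatorname{tr}(M^{-1}C_s)/w_s$. The definition of $M$ gives $\sum_sd_s\le d$, and
$$\pi_s\mathbb E[\kappa\mid s]=\frac{d_s}{\pi_sw_s}\le\frac{2S2^sd_s}{w}.$$
Since $\kappa\le1$, we have $\kappa\zeta^2\le\kappa\alpha_s\ln w+(\zeta^2-\alpha_s\ln w)_+$. Hence
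$$\pi_s\mathbb E[\kappa\zeta^2\mid s]\le\big(64Sd_s\ln w+128\cdot2^{-s}\big)m^2\sigma^2/w .$$
The sum over all levels is at most $(64Sd\ln w+128+d)\,m^2\sigma^2/w$. This is within the stated bound, since $S,d\ge2$ and $\ln w\ge10$. ∎

## Appendix B: Lemmas for the Lower Bound

**Proof of Lemma 5.** This is the usual random construction of an expander. The claim is trivial if $C\ge r$. Otherwise choose the sets independently and uniformly.

Fix $I$ of size $b\le2r$, and reveal the $br$ elements of its sets one at a time. Each repeats an earlier element with conditional probability at most $2r^2/N$. The probability of at least $Cb$ repeats is therefore at most
$$\binom{br}{Cb}\Big(\frac{2r^2}{N}\Big)^{Cb}\le\Big(\frac{2er^3}{CN}\Big)^{Cb}\le2^{-Cb}.$$
A union bound over $I$ gives a failure probability of at most $\sum_{b\ge1}(N2^{-C})^b<1$. ∎

**Proof of Lemma 6.** If $r<4C$, take every $u^i=0$. The sum is then $(r^2+r)n\le32C^2n$. From now on assume $r\ge4C$.

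For $n_i=0$ take $u^i=0$, which contributes nothing. For $n_i>0$ we will choose $U_i\subseteq\Gamma_i$ with $|U_i|\ge r/2$, and set $u^i=(r/|U_i|)\mathbf 1_{U_i}$. Then
$$\|u^i\|_2^2/r\le2,\qquad\operatorname{err}_i^i(u^i)=r^2/|U_i|-r\le2|\Gamma_i\setminus U_i| .$$
For $b\ne i$, Lemma 5 gives $|\Gamma_b\cap\Gamma_i|\le2C$. The entries of $u^i$ are at most $2$, so $\operatorname{err}^i_b(u^i)\le12C|\Gamma_b\cap U_i|$.

Define the load of coordinate $j$ as $y_j=\sum_{b:j\in\Gamma_b}n_b$. The sum in the lemma is at most $2n+12C\sum_{i:n_i>0}c_i$, where
$$c_i=n_i|\Gamma_i\setminus U_i|+\sum_{j\in U_i}(y_j-n_i).$$
It suffices to choose the sets $U_i$ so that $\sum_ic_i\le19Cn$.

*Excess load.* Let $x_j=y_j-\max_{b:j\in\Gamma_b}n_b$, with an empty maximum equal to zero. Applying Lemma 5 to $I_h=\{b:n_b\ge h\}$ for each integer $h\ge1$,
$$\sum_jx_j=\sum_{h\ge1}\Big(r|I_h|-\Big|\bigcup_{b\in I_h}\Gamma_b\Big|\Big)\le Cn . \tag{7}$$
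Say that $i$ *owns* $j$ if $j\in\Gamma_i$ and $n_i>y_j/2$. A coordinate has at most one owner. If $j$ has an owner, the other sets containing $j$ have total count $x_j$. If it has none, then $y_j\le2x_j$.

*Good indices.* Call $i$ good if it owns at least $r/2$ coordinates, and let $U_i$ be those coordinates. Summed over good $i$, the first terms of $c_i$ total at most $2\sum_jx_j$, and the second terms at most $\sum_jx_j$. By (7), the good indices contribute at most $3Cn$.

*Bad indices.* Call the remaining $i$ with $n_i>0$ bad. For such $i$, let $U_i$ consist of $\lceil r/2\rceil$ coordinates of $\Gamma_i$ with the smallest loads. Let $\tau_i$ be the largest load in $U_i$.

Fewer than $r/2$ coordinates of $\Gamma_i$ have load below $2n_i$, so $\tau_i\ge2n_i$. Hence $c_i\le r\tau_i$. Also, the set $\Gamma_i'=\{j\in\Gamma_i:y_j\ge\tau_i\}$ has at least $r/2$ elements, and $i$ owns none of them.

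For each integer $h\ge1$, define
$$X_h=\{i\text{ bad}:\tau_i\ge h\},\quad B_h=\{b:n_b>h/2\},\quad J_h=\{j:y_j\ge h,\ j\text{ has no owner}\}.$$
The family $I=X_h\cup B_h$ has at most $2r$ members, since each has a positive count. Delete $\Gamma'_i$ from $\Gamma_i$ for every $i\in X_h$. A deleted coordinate either lies in $J_h$ or has an owner in $B_h$, and it is never deleted from its owner's set. By Lemma 5,
$$(r-C)|I|\le\Big|\bigcup_{b\in I}\Gamma_b\Big|\le r|I|-\frac r2|X_h|+|J_h| .$$
Since $|I|\le|X_h|+|B_h|$ and $C\le r/4$, this gives
$$r|X_h|\le4\big(|J_h|+C|B_h|\big).$$

By (7), $\sum_h|J_h|\le2\sum_jx_j\le2Cn$. Also $\sum_h|B_h|\le2n$. Summing over $h$,
$$\sum_{i\text{ bad}}c_i\le\sum_{i\text{ bad}}r\tau_i=\sum_hr|X_h|\le16Cn .$$
Together with the good indices, this gives $\sum_ic_i\le19Cn$. ∎
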